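\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Hg}{\mathcal{H}_\gamma}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar\epsilon}
\newcommand{\blk}{\mathsf{b}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Stream, Store, or Ship:\\ The Price of Client-Specific Memory in Federated Tracking}
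\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server tracks the minimizer of a weighted convex loss while its clients' distributions drift at different speeds, with known bounds. \citet{dorn} showed that one data window per client lowers the error from the common-window scale to a quantity $D\Hg$, in a model where storage and bandwidth are free. How much of this gain survives when they are not?

Let the model have dimension $d$ and each record $d$ bits. The clients hold $sd$ bits in total and send $qd$ bits per unit time to a server with unlimited memory. For weights $w_m$, noise levels $\sigma_m$, arrival rates $\lambda_m$, drift bounds $\gamma_m$, and $\bar\gamma=\sum_mw_m\gamma_m$, let $\cM$ solve
\[
 \cM=\sum_m\min\Bigl\{\frac{\bar\gamma\,w_m^2\sigma_m^2}{\lambda_m\cM^2},\ \
 \frac{w_m\sigma_m}{\sqrt s},\ \
 w_m\Bigl(\frac{\gamma_m\sigma_m^2}{q}\Bigr)^{1/3}\Bigr\}.
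\]
Whenever $\cM\ge\Hg$, we prove that the minimax long-run error on a ball of diameter $D$ is $D\cM$, up to absolute constants. This holds in an explicit regime: the dimension is at least logarithmic, the smoothness and gradient bounds exceed the error scale, every client receives data in every solver round, and the budgets cover the model copies and messages of minibatch SGD.

The three terms are a client's prices for streaming its records, storing them, and shipping them to the server. The lower bound allows arbitrary encodings, and below explicit budgets it shows that no algorithm beats a common window by more than a constant. The law extends to strongly convex objectives with smooth noise. For two-client Gaussian least squares it yields a memory threshold at $d^2$ bits, up to a logarithm.
\end{abstract}

\section{Introduction}

A federated system often combines clients that change quickly with clients that hardly change but are noisy. The slow clients should average over a long past, and the fast ones should forget. If the task is to track a mean, a long past costs almost nothing, since a running average summarizes it. In optimization the situation is different. The fast clients keep moving the minimizer, so a slow client is repeatedly asked for its gradient at a point that it could not have anticipated. Its old observations are still valid, but the gradients it computed from them were taken at the wrong places. To use its past, it seems to need the observations themselves.

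\paragraph{The problem.}
We work in the tracking model of \citet{dorn} and charge for two resources that it leaves free: the bits held by the clients and the bits sent to the server. An algorithm may use these bits for replay buffers, sketches, control variates, generative models, or anything else. We ask for the smallest time-averaged suboptimality that given budgets allow, and for the way to divide them among the clients.

\paragraph{What is known, and what is missing.}
A common window attains error $D\cC$, where $\cC$ balances the aggregate drift against the pooled noise. \citet{dorn} attain $D\Hg\le D\cC$ with separate windows, and the ratio can be arbitrarily small. Their method retains every window in full, and their minimax bound gives the learner all raw samples. Their separation from common windows concerns one class of estimators. It therefore remains possible that a single-pass method with a few vectors of state attains $D\Hg$, in which case no client would need to keep any history. They also name communication budgets that rule out raw-data pooling as an open direction.

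\paragraph{Contributions.}
We solve the budgeted problem whenever the budgets bind, for known drift bounds and in the regime \eqref{eq:floor}, \eqref{eq:rich}. Its conditions ask for data in every solver round, a logarithmic dimension, and smoothness and gradient bounds above the error scale.
\begin{enumerate}[leftmargin=1.35em,itemsep=2pt]
\item \textbf{A tight storage--uplink law.}
Each client pays the least of three prices, and the minimax error is $D$ times the fixed point $\cM$ of their sum, provided $\cM\ge\Hg$ and the budgets cover the solver's overhead (Theorem~\ref{thm:main}). The constants do not depend on the number of clients or of time scales. If $\cM\le\Hg$, the budgets suffice to attain $D\Hg$.
\item \textbf{A common-window barrier for all algorithms.}
Below explicit budgets, every algorithm has error of order at least $D\cC$ (Corollary~\ref{cor:barrier}). The hard loss is a well-conditioned regularized squared hinge. In an example, the barrier persists up to storage exponential in $d$.
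\item \textbf{History without storage under curvature.}
For strongly convex objectives with mean-square Lipschitz noise, client-specific momentum replaces stored data for as long as the minimizer needs to cross the domain. The same law, with this one change, is again tight.
\item \textbf{A quadratic threshold for least squares.}
For Gaussian regression with a data-rich drifting client and a data-poor stationary one, all budgets between $\widetilde O(d)$ and $cd^2$ bits give the same error order. With $\widetilde O(d^2)$ bits, the stationary client's cost disappears (Theorem~\ref{thm:ls}).
\end{enumerate}

\section{Related work}

\paragraph{Drift and streaming federated learning.}
Tracking a single stream is well studied when resources are free \citep{besbes,cutler}. \citet{marfoq} and \citet{zhao} analyze client caches of finite size for stationary populations. From \citet{dorn} we take the model, the quantity $\Hg$, completed windows, and the use of reset solves to justify sample reuse.

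\paragraph{Memory and communication lower bounds.}
\citet{chen} show that continual PAC learning needs memory linear in the number of tasks. \citet{li} trade memory against risk within a family of quadratic regularizers, and \citet{brown} bound the memory of sample-efficient classifiers. For regression, \citet{dagan} prove a quadratic bound for one pass over $d$ equations. \citet{sharan} show that subquadratic memory costs a factor $\log\log(1/\eps)$ in noiseless Gaussian samples, which a recent preprint raises to $\log(1/\eps)$ \citep{openai}. \citet{wu} characterize the working memory of mean estimation, and \citet{braverman} bound the communication of distributed estimation. These results concern a fixed target or a fixed list of tasks. Our bounds concern a permanent error on an infinite stream, and they depend on each client's rate, noise, and drift.

\paragraph{Techniques.}
The lower bound builds on the index problem \citep{kremer}. Hiding many separated pieces in one convex function by nearly orthogonal directions follows \citet{feldman}. Fresh samples act as side information for earlier uploads, as in coded caching \citep{maddah}, and we control this effect by a chain rule in random order, a device of \citet{radhakrishnan}. The momentum recursion is that of \citet{cutkosky}, which \citet{zhang} combined with Frank--Wolfe steps of size $1/k$.

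\section{Setting}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

\paragraph{Streams and objective.}
The domain $\cX\subset\mathbb R^d$ is the centered Euclidean ball of diameter $D$. Client $m\in[M]$ has known positive parameters $w_m,\lambda_m,\sigma_m,\gamma_m$, with $\sum_mw_m=1$. Arrival times are public and $\lambda$-regular: an interval $(t,t+h]$ with $h\ge2/\lambda_m$ contains between $\lambda_mh/2$ and $2\lambda_mh$ arrivals at client $m$. An arrival at time $t$ brings an independent record $\xi\in\{0,1\}^d$ with law $\mathcal D_m^t$. The laws are hidden and fixed in advance. Records of $O(d)$ bits would change only constants. For a public loss $\ell_{m,t}(x;\xi)$, continuously differentiable in $x$, put
\[
 f_m^t(x)=\E_{\xi\sim\mathcal D_m^t}\ell_{m,t}(x;\xi),\qquad
 F^t=\sum_mw_mf_m^t,\qquad
 \zeta(x)=\nabla\ell_{m,t}(x;\xi)-\nabla f_m^t(x).
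\]
Each $F^t$ is convex and $L$-smooth, and for all $x\in\cX$,
\begin{equation}\label{eq:model}
 \E\|\zeta(x)\|^2\le\sigma_m^2,\qquad
 \|\nabla f_m^t(x)-\nabla f_m^{t'}(x)\|\le\gamma_m|t-t'|,\qquad
 \sum_mw_m\sup_{t,y}\|\nabla f_m^t(y)\|\le G.
\end{equation}
This is the model of \citet{dorn} with finite records, no synchronization latency, and a clientwise form of the gradient bound. We label it $\mu=0$. For $\mu>0$ we require in addition that $F^t$ be $\mu$-strongly convex and that
\begin{equation}\label{eq:smoothnoise}
 \E\|\zeta(x)-\zeta(y)\|^2\le4\sigma_m^2\|x-y\|^2/D^2 .
\end{equation}
The risk of a reported trajectory $(x_t)$ is $\limsup_{T\to\infty}T^{-1}\int_0^T\E[F^t(x_t)-\min_\cX F^t]\,dt$.

\begin{definition}[Budgeted rules]\label{def:rule}
An \emph{$(s,q)$-rule} has a rewritable \emph{state} of $\lfloor sd\rfloor$ bits and an append-only binary \emph{log}, whose length at time $T$ is at most $qdT$ plus a constant of the rule. It acts at each arrival and at a fixed, locally finite set of clock times. When it acts, it computes a new state and a string to append. These are arbitrary functions of the state, the whole log, the arriving record, the time, and a free random seed. The report $x_t\in\cX$ is a function of the state, the log, the time, and the seed.
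\end{definition}

The definition covers two kinds of system. The first is a federated protocol whose clients hold $sd$ bits in total and upload $qd$ bits per unit time, with unlimited server memory and downlink. Its log is the uplink transcript; senders and sending times must be fixed in advance or encoded in it. The second is a network with unlimited communication whose entire memory, server included, is $sd$ bits. It is an $(s,0)$-rule. We write $\Risk_\mu^\star(s,q)$ for the minimax risk of $(s,q)$-rules, where a rule knows the loss and the parameters but not the laws.

\paragraph{Two benchmarks.}
Put $a_m=w_m\gamma_m$, $u_m=w_m\sigma_m$, $b_m=u_m^2/\lambda_m$, $\bar\gamma=\sum_ma_m$, and $\bar\sigma=\sum_mu_m$. The client-specific and common-window quantities are
\[
 \Hg=\Bigl(\sum_m\sqrt{a_mb_m}\Bigr)^{2/3}\ \le\ \cC=\Bigl(\bar\gamma\sum_mb_m\Bigr)^{1/3}.
\]

\paragraph{Three prices.}
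For a gradient accuracy $\eps>0$, define
\[
 \beps=\max\{\eps,\mu D/8\},\qquad h_0=\beps/\bar\gamma .
\]
The length $h_0$ is the amount of history that can be used without keeping records. With division by zero read as $+\infty$, the price of client $m$ is
\begin{equation}\label{eq:price}
 P_m(\eps)=\min\Bigl\{
 \underbrace{\frac{b_m}{\eps h_0}}_{\text{stream}},\
 \underbrace{\frac{u_m}{\sqrt s}}_{\text{store}},\
 \underbrace{\Bigl(\frac{a_mu_m^2}{q}\Bigr)^{1/3}}_{\text{ship}}\Bigr\}.
\end{equation}
Prices are positive, continuous, and nonincreasing in $\eps$. Hence $\sum_mP_m(\eps)=\eps$ has a unique solution, which we call $\cM_\mu(s,q)$. The quantity in the abstract is $\cM_0(s,q)$, and $\cM_0(0,0)=\cC$. The streaming price depends on the drift of the whole network, the shipping price on the client's own drift, and the storing price on neither.

\section{Client-specific memory under two budgets}

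\subsection{Allocation and reset solves}\label{sec:method}

Fix $\eps\ge\max\{\Hg,\cM_\mu(s,q)\}$. A solve lasts $h_0$ and has $K=2\lceil(LD+G)/\eps\rceil$ rounds of length $\Delta=h_0/K$. We assume
\begin{equation}\label{eq:floor}
 \lambda_m\Delta\ge2\quad\text{for all }m .
\end{equation}
Assign each client to a mode attaining \eqref{eq:price}. This gives sets $\cI_0$ (stream), $\cI_1$ (store), and $\cI_2$ (ship). Divide the budgets by
\[
 s_m=\frac s6\cdot\frac{u_m}{\sum_{l\in\cI_1}u_l}\quad(m\in\cI_1),\qquad
 q_m=\frac q2\cdot\frac{(a_mu_m^2)^{1/3}}{\sum_{l\in\cI_2}(a_lu_l^2)^{1/3}}\quad(m\in\cI_2).
\]
Let $\lambda_m'=\min\{\lambda_m,q_m\}$ on $\cI_2$ and $\lambda_m'=\lambda_m$ elsewhere. The window lengths and sample counts are
\[
 h_m^\star=\frac{u_m}{\sqrt{a_m\lambda_m'\eps}},\qquad
 h_m=\begin{cases}\min\{h_m^\star,h_0\},&m\in\cI_0,\\
 \min\{h_m^\star,s_m/\lambda_m\},&m\in\cI_1,\\ h_m^\star,&m\in\cI_2,\end{cases}
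 \qquad n_m=\lambda_m'h_m .
\]

A client with $n_m\le\lambda_mh_0$ is \emph{live}; this includes all of $\cI_0$. It keeps no records, and its $k$th batch consists of the arrivals of round $k$, processed one at a time. We set $K_m=\max\{1,n_m/(\lambda_m\Delta)\}\le K$.

Every other client is \emph{buffered}, and we set $K_m=K$. From each window $((p-1)h_m,ph_m]$ it selects the first $\lceil n_m/2\rceil$ records. It keeps them if $m\in\cI_1$ and uploads them if $m\in\cI_2$, in which case the server computes its gradients. A solve takes the last selection completed by its start and cuts it, in chronological order, into $K$ batches whose sizes differ by at most one.

Write $\widehat\nabla_{m,k}(x)$ for the mean gradient of the $k$th batch. After time $\max_mh_m$, a new run of Algorithm~\ref{alg:main} starts every $h_0/2$. Two runs are then active at a time, and the older one reports.

\begin{algorithm}[t]
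\caption{One solve, started at time $t_0$, with $t_k=t_0+k\Delta$}\label{alg:main}
\begin{algorithmic}[1]
\STATE reset $x_1$ to a fixed point of $\cX$
\FOR{$k=1,\ldots,K$}
\STATE if $k>K/2$, report $x_k$ on $[t_{k-1},t_k)$
\STATE set $\alpha_{m,k}=1$ if $\beps=\eps$, and $\alpha_{m,k}=1/\min\{k,K_m\}$ otherwise
\STATE $g_{m,k}=\widehat\nabla_{m,k}(x_k)+(1-\alpha_{m,k})\bigl[g_{m,k-1}-\widehat\nabla_{m,k}(x_{k-1})\bigr]$;\quad $g_k=\sum_mw_mg_{m,k}$
\IF{$\beps=\eps$}
\STATE $p_k=$ the projection of $x_k-\eta g_k$ on $\cX$, where $\eta=D/(K\eps)$
\ELSE
\STATE $p_k\in\argmin\{\inner{g_k}{x}:x\in\cX,\ \|x-x_k\|\le\vartheta_k\}$, where $\vartheta_k=4D/(k+3)$
\ENDIF
\STATE $x_{k+1}=$ a point nearest to $p_k$ in a fixed $(D/K^2)$-net of $\cX$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Tracking guarantee}

Let $\Lambda=\log(2+h_0\sum_m\lambda_m+\bar\sigma/\eps)$. A \emph{register} is a vector stored in $Cd\Lambda$ bits.

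\begin{theorem}[Budgeted refresh]\label{thm:upper}
Let $\eps\ge\max\{\Hg,\cM_\mu(s,q)\}$ satisfy \eqref{eq:floor}. A finite-precision implementation of Algorithm~\ref{alg:main} has risk at most
\[
 CD\eps^2/\beps=C\min\{D\eps,\ 8\eps^2/\mu\}.
\]
The clients hold at most $s/2$ records and upload records at total rate at most $q/2$. Beyond these, the network uses $O(M)$ registers, and each client sends at most one register per round of each solve.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. In the strongly convex branch, the limit $\vartheta_k$ on the step length is what permits long averaging. It keeps the noise incurred by moving an estimate to a new point below the noise of the average itself.

\section{Is stored history necessary?}

\subsection{A lower bound for every encoding}

\begin{theorem}[Storage and uplink lower bound]\label{thm:lower}
Let $s\ge1$, $q\ge0$, and $\eps=\cM_\mu(s,q)\ge\Hg$. Suppose
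\begin{equation}\label{eq:rich}
 \min\{LD,G\}\ge12\beps,\qquad d\ge C\log(2+\bar\sigma/\eps).
\end{equation}
There is a public loss, convex for every record, such that each $(s,q)$-rule has risk at least $cD\eps^2/\beps$ on some admissible population path.
\end{theorem}

\paragraph{The construction.}
The population hides a table of about $s$ or more random vectors, each attached to its own cap of the ball. A record reveals at most one entry. Half of each client's drift allowance steers the minimizer to a new random cap after each period of order $h_0$. To report a good point there, the learner must reproduce the corresponding entry. The table is too large for the state, and too little of it is revealed during one visit. The other half of the allowance gradually replaces the table, faster than the uplink can copy it. Each client makes this replacement at its own speed, but all clients share the entries. Their prices therefore add linearly. Appendix~\ref{app:lower} gives the proof.

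\begin{theorem}[The storage--uplink law]\label{thm:main}
Suppose that $\eps=\cM_\mu(s,q)\ge\Hg$ satisfies \eqref{eq:floor} and \eqref{eq:rich}, and that $s\ge CM\Lambda$. Then
\[
 c\min\{D\eps,\ \eps^2/\mu\}\ \le\ \Risk_\mu^\star(s,q)\ \le\ C\min\{D\eps,\ \eps^2/\mu\}.
\]
If $q\ge CMK\Lambda/h_0$, the same bounds hold for federated protocols with total client storage $sd$ and total uplink rate $qd$. If $q=0$, they hold for networks with $sd$ bits of memory in all.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:upper}, placing the uploaded records in the log and everything else in the state. The registers fit in the unused half of the storage. Under the stated condition on $q$, the gradient messages fit in the unused half of the uplink.
\end{proof}

Thus, in the worst case, no compression of a client's past improves on raw records by more than a constant factor. No client needs to combine two modes. Storage goes to the storing clients in proportion to $w_m\sigma_m$, and bandwidth goes to the shipping clients in proportion to $w_m(\gamma_m\sigma_m^2)^{1/3}$.

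\subsection{The common window as a barrier}

\begin{corollary}\label{cor:barrier}
Let $\mu=0$, let $h_{\rm c}=\cC/\bar\gamma$ be the common window length, and assume \eqref{eq:rich} at $\eps=\cC$. If
\[
 1\le s\le\min_m\lambda_mh_{\rm c}\qquad\text{and}\qquad q\le\min_m\lambda_ma_m/\bar\gamma,
\]
then $\Risk_0^\star(s,q)\ge cD\cC$.
\end{corollary}

\begin{proof}
Put $\pi_m=b_m/\sum_lb_l\le1$. At $\eps=\cC$ the streaming price is $\pi_m\cC$. The other two prices are at least $\pi_m^{1/2}\cC$ and $\pi_m^{1/3}\cC$. Hence $\cM_0(s,q)=\cC\ge\Hg$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\paragraph{A family in the regime.}
For large $n$, take $\mu=0$, $D=1$, $L=G=24n^{-2}$, $d\ge C\log n$, and two clients with
\[
 \lambda_1=\lambda_2=n^6,\qquad(a_1,u_1)=(1,n^{-3/2}),\qquad(a_2,u_2)=(n^{-3},1).
\]
Then $\Hg=2^{2/3}n^{-3}$ and $n^{-2}\le\cC\le2n^{-2}$. Let $C\log n\le s\le n^6/4$ and $q\le n^6/4$, and put
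\[
 \eps_*=\min\{n^{-2},\ s^{-1/2},\ n^{-1}q^{-1/3}\}\ge\Hg .
\]
We have $P_2(\eps_*)\ge\eps_*$ and $P_1(2\eps_*)+P_2(2\eps_*)\le2\eps_*$, so $\eps_*\le\cM_0\le2\eps_*$. Also $K\le96n$ and $\lambda_mh_0\ge n^3/2$. Theorem~\ref{thm:main} therefore applies, and the minimax risk is of order $\eps_*$.

Nothing is gained over the common window until $s\approx n^4$ or $q\approx n^3$. Reaching $\Hg$ takes either $s\approx n^6$, which is the slow client's whole window, or $q\approx n^6$, which is raw-data pooling. For $d$ of order $\log n$, the common-window error needs only $O(d^2)$ bits of total memory, whereas improving its order needs $2^{\Omega(d)}$ bits.

\section{Least squares: when does a quadratic state help?}

The preceding instance has rare, informative records. The same obstruction appears with Gaussian data. Two equally weighted clients observe real records
\[
 z\sim\mathcal N(0,\Sigma_m),\qquad y=\inner{z}{\theta_m^t}+\mathcal N(0,1),
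\]
with independent label noise. The fixed unknown covariances satisfy $\frac12I\preceq\Sigma_m\preceq2I$, and $\|\theta_m^t\|\le1$. The path $\theta_1^t$ is $\gamma$-Lipschitz and $\theta_2^t$ is constant. The loss is $\frac12(\inner zx-y)^2$ on the ball of radius $4$. Let $\Risk^{\rm ls}(S)$ be the minimax risk of rules with $S$ bits of state and no log, which read each arriving record exactly.

\begin{theorem}[A quadratic memory threshold]\label{thm:ls}
Let $d\ge C$, suppose $\delta_m:=\gamma d/\lambda_m\le1$ for $m=1,2$, and put $\Lambda_0=\log(2+(\lambda_1+\lambda_2)/\gamma)$. Then
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Risk^{\rm ls}(S)\ge c\,\delta_2$ if $S\le cd^2$;
\item $\Risk^{\rm ls}(S)\le C(\delta_1^{2/3}+\delta_2)$ if $S\ge Cd\Lambda_0$;
\item $\Risk^{\rm ls}(S)\le C\delta_1^{2/3}$ if $S\ge Cd^2\Lambda_0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ls}. When $\delta_1^{2/3}\le\delta_2$, the risk has order $\delta_2$ throughout $Cd\Lambda_0\le S\le cd^2$. To hold a small risk $r$ with such memory, the stationary client must supply $\Omega(\gamma d/r)$ new samples per unit time forever. With the memory of part (c), any positive rate suffices. The separation occurs at condition number at most $4$.

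\section{Conclusion and limitations}

A client can use history of length $h_0$ without keeping it, and this length is set by the drift of the whole network. Longer history must be stored or shipped, at the prices \eqref{eq:price}.

When $\cM_\mu<\Hg$ we prove only the upper bound, at accuracy $\Hg$. We do not treat dimensions below the logarithmic threshold, streams too sparse for \eqref{eq:floor}, budgets below the solver's overhead, positive latency, or unknown drift bounds. The law is a worst case over losses. A particular loss may admit a shorter summary, as least squares does at $\widetilde O(d^2)$ bits. The absolute constants have not been optimized.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Step 1: the allocation.}
Put $U_1=\sum_{\cI_1}u_m$ and $U_2=\sum_{\cI_2}(a_mu_m^2)^{1/3}$. Since $\sum_mP_m(\eps)\le\eps$,
\[
 \sum_{\cI_0}b_m\le\eps^2h_0,\qquad U_1\le\eps\sqrt s,\qquad U_2\le\eps q^{1/3}.
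\]
Terms that belong to an empty mode are omitted below. We have
\[
 \sum_mu_m\sqrt{a_m/\lambda_m'}\le\Hg^{3/2}+\sqrt{2U_2^3/q}\le3\eps^{3/2}.
\]
Hence $\sum_ma_mh_m^\star\le3\eps$ and $\sum_mu_m^2/(\lambda_m'h_m^\star)\le3\eps^2$. Capping the windows adds at most $\sum_{\cI_0}b_m/h_0+6U_1^2/s\le7\eps^2$ to the second sum. Therefore
\begin{equation}\label{eq:alloc}
 \sum_ma_mh_m\le3\eps,\qquad\sum_mu_m^2/n_m\le10\eps^2 .
\end{equation}

A buffered client has $h_m>h_0$ and $n_m>2K$. By regularity, each of its windows contains the required $\lceil n_m/2\rceil\le n_m$ records. Only the current selection and the last two completed ones are ever needed. The stored records thus number at most $3\sum_{\cI_1}s_m\le s/2$, and the upload rate is at most $\sum_{\cI_2}\lambda_m'\le q/2$.

A buffered batch has at least $\lfloor n_m/(2K)\rfloor\ge n_m/(4K)$ records, with timestamps in $(t_0-2h_m,t_0]$. A live batch has at least $\lambda_m\Delta/2$ records. In both cases the size is at least
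\[
 \beta_m:=n_m/(4K_m).
\]

We analyze one solve, conditioning only on its own earlier batches, as in \citet{dorn}. Because of the reset, batch $k$ is independent of $x_1,\ldots,x_k$. In Steps 2--4, $g_k$ may carry an arbitrary rounding error of norm at most $\eps$, which Step 5 justifies. Put $\nu=D/K^2$.

\paragraph{Step 2: the case $\beps=\eps$.}
Let $F=F^{t_0}$, with minimizer $x^\star$. Write $g_k=\nabla F(x_k)+B_k+Z_k$, where $Z_k$ is the conditionally centered sampling noise. By \eqref{eq:alloc},
\[
 \|B_k\|\le\bar\gamma h_0+2\sum_ma_mh_m+\eps\le8\eps,\qquad
 \E\|Z_k\|^2\le\sum_mu_m^2/\beta_m\le40K\eps^2 .
\]
Smoothness and convexity give $F(p_k)-F(x^\star)\le\inner{\nabla F(x_k)}{p_k-x^\star}+\frac L2\|p_k-x_k\|^2$. Using the projection inequality, Young's inequality, and $\eta\le1/(2L)$,
\[
 F(p_k)-F(x^\star)\le\frac{\|x_k-x^\star\|^2-\|p_k-x^\star\|^2}{2\eta}
 +\eta\|Z_k\|^2-\inner{Z_k}{x_k-x^\star}+8D\eps .
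\]
Replacing $p_k$ by $x_{k+1}$ on both sides costs at most $G\nu+D\nu/\eta\le D\eps$. Summing and taking expectations,
\[
 \frac1K\sum_{k=1}^K\E[F(x_{k+1})-F(x^\star)]\le50D\eps .
\]
Restricting to the reported iterates at most doubles this average. Passing from $F$ to the current objective adds at most $D\bar\gamma h_0=D\eps$.

\paragraph{Step 3: gradient error when $\beps=\mu D/8>\eps$.}
For $k\le K$ we have $\nu\le D/K\le\vartheta_k\le D$. Hence
\begin{equation}\label{eq:speeds}
 \|x_{k+1}-x_k\|\le2\vartheta_k,\qquad G\nu\le\eps\vartheta_k,\qquad
 \bar\gamma\Delta=\frac{\mu D}{8K}\le\min\{\eps,\mu\vartheta_k/8\}.
\end{equation}
We claim that $e_k=g_k-\nabla F^{t_k}(x_k)$ satisfies
\begin{equation}\label{eq:graderr}
 \E\|e_k\|^2\le C\eps^2K/k .
\end{equation}
Fix $m$ and write $\alpha_k=\alpha_{m,k}$. Choose times $\tau_0\le\dots\le\tau_K$ such that batch $k$ lies in $[\tau_{k-1},\tau_k]$. For a live client take $\tau_k=t_k$, and for a buffered client take times in the closure of its window. Decompose $g_{m,k}-\nabla f_m^{\tau_k}(x_k)=B_{m,k}+Z_{m,k}$, where
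\[
 Z_{m,k}=(1-\alpha_k)Z_{m,k-1}+\bar\zeta_k(x_k)-(1-\alpha_k)\bar\zeta_k(x_{k-1})
\]
and $\bar\zeta_k$ is the batch average of the noise. Since $\alpha_1=1$, no initial values are needed.

The drift bound gives $\|B_{m,k}\|\le(1-\alpha_k)\|B_{m,k-1}\|+\gamma_m(\tau_k-\tau_{k-1})$. For a live client this yields $\|B_{m,k}\|\le\gamma_mK_m\Delta\le\gamma_m(h_m+\Delta)$. For a buffered client it yields $\|B_{m,k}\|\le\gamma_mh_m$, and moving from $\tau_k$ to $t_k$ adds at most $3\gamma_mh_m$. With rounding, the total weighted bias is at most $14\eps$.

We have $\|x_k-x_{k-1}\|\le8D/k\le8D\alpha_k$. By \eqref{eq:model} and \eqref{eq:smoothnoise}, the single-record term $\alpha_k\zeta(x_k)+(1-\alpha_k)[\zeta(x_k)-\zeta(x_{k-1})]$ has conditional $L^2$ norm at most $17\sigma_m\alpha_k$. So
\[
 \E\|Z_{m,k}\|^2\le(1-\alpha_k)^2\E\|Z_{m,k-1}\|^2+289\sigma_m^2\alpha_k^2/\beta_m .
\]
Since $1/\alpha_k\le1/\alpha_{k-1}+1$, we have $(1-\alpha_k)\alpha_{k-1}\le\alpha_k$. Induction gives
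\[
 \E\|Z_{m,k}\|^2\le289\sigma_m^2\alpha_k/\beta_m\le C\sigma_m^2K/(kn_m).
\]
The increments are martingale differences with deterministic coefficients, and they are conditionally independent across clients. The $Z_{m,k}$ are therefore orthogonal in $L^2$ for different $m$, and \eqref{eq:alloc} proves \eqref{eq:graderr}.

\paragraph{Step 4: tracking with limited steps.}
Let $x_k^\star$ minimize $F^{t_k}$, and put
\[
 \phi_k=F^{t_k}(x_{k+1})-F^{t_k}(x_k^\star),\qquad
 \psi_k=\sqrt{2\phi_k/\mu}\ge\|x_{k+1}-x_k^\star\|.
\]
Fix $k\ge1$ and abbreviate $\vartheta=\vartheta_k$. Let $\varrho=\|x_k-x_k^\star\|\le\min\{D,\psi_k+2\vartheta\}$, $\tau=\min\{1,\vartheta/\varrho\}$, and $\widetilde\phi=F^{t_k}(x_k)-F^{t_k}(x_k^\star)$. The point $x_k+\tau(x_k^\star-x_k)$ is feasible in the definition of $p_k$. Smoothness, convexity, and \eqref{eq:speeds} give
\[
 \phi_k\le(1-\tau)\widetilde\phi+\vartheta\chi_k,\qquad\chi_k:=2\|e_k\|+L\vartheta+\eps .
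\]
The drift bound gives $\widetilde\phi\le\phi_{k-1}+\bar\gamma\Delta\varrho$. Multiplying the display by $2(1+\tau)/\mu$, we obtain
\[
 (1+\tau)\psi_k^2\le\psi_{k-1}^2+\tfrac\vartheta4(\psi_k+2\vartheta)+4\vartheta\chi_k/\mu .
\]
We have both $\tau\ge\vartheta/D$ and $\tau\psi_k^2\ge\vartheta\psi_k^2/(\psi_k+2\vartheta)\ge\vartheta(\psi_k-2\vartheta)$. Apply each bound to half of $\tau\psi_k^2$, and use $\vartheta\le\chi_k/\mu$:
\[
 \Bigl(1+\frac\vartheta{2D}\Bigr)\psi_k^2+\frac\vartheta4\psi_k\le\psi_{k-1}^2+\frac{6\vartheta\chi_k}\mu .
\]
Now multiply by $\frac32\psi_k$. The inequalities $\psi_{k-1}^2\psi_k\le\frac23\psi_{k-1}^3+\frac13\psi_k^3$ and $6\chi_k\psi_k/\mu\le\psi_k^2/8+72\chi_k^2/\mu^2$ give
\[
 \frac{k+6}{k+3}\,\psi_k^3+\frac3{16}\vartheta_k\psi_k^2\le\psi_{k-1}^3+\frac{108\,\vartheta_k\chi_k^2}{\mu^2}.
\]
After multiplication by $(k+3)(k+4)(k+5)$, the cubic terms telescope. Thus
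\[
 \sum_{k=1}^Kk^2\psi_k^2\le C\Bigl(\frac{\psi_0^3}D+\frac1{\mu^2}\sum_{k=1}^Kk^2\chi_k^2\Bigr).
\]
By \eqref{eq:graderr} and $LD\le K\eps$, we have $k^2\E\chi_k^2\le CK^2\eps^2$. Also $\psi_0^2\le2GD/\mu$ and $G,\mu D\le K\eps$, so $\psi_0^3/D\le CK^2\eps^2/\mu^2$. The average of $\E\phi_k$ over $K/2\le k<K$ is therefore at most $C\eps^2/\mu$.

At a time in $[t_k,t_{k+1})$, the current gap $\phi$ of $x_{k+1}$ satisfies $\phi\le\phi_k+\eps\sqrt{2\phi/\mu}$. Hence $\phi\le2\phi_k+2\eps^2/\mu$, which gives the claimed risk.

\paragraph{Step 5: finite precision.}
One register per client and solve holds the partial value of $w_mg_{m,k}$. It is multiplied by $1-\alpha_{m,k}$ at the start of a round. It then receives each live record's contribution, or a whole buffered batch at once. Batch sizes and timestamps are known from the schedule. A solve makes at most $N=\lceil3h_0\sum_m\lambda_m\rceil\ge K$ writes.

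Round each write to a maximal $(\eps/N)$-separated subset of $\mathbb R^d$. Errors propagate with factors in $[0,1]$, so their total in any $g_k$ is at most $\eps$.

Apart from rounding, a register is a combination of at most $2K$ partial batch averages of weighted sample gradients at predictable points, with coefficients in $[-1,1]$. Its $L^2$ norm is thus at most $\Gamma=2K(G+\bar\sigma)+\eps$. By Chebyshev's inequality and a union bound, some write has norm above $\Gamma K\sqrt N$ with probability at most $K^{-2}$. In that event we abandon the solve and report $x_1$. This adds at most $GD/K^2\le D\eps^2/\beps$ to the risk.

By a volume bound, a register takes at most $(1+2\Gamma KN^{3/2}/\eps)^d$ values, and the net of $\cX$ needs at most $(1+2K^2)^d$ points. Both fit in $Cd\Lambda$ bits.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Entropy $\Ent$ and mutual information $I$ are measured in nats.

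\begin{lemma}\label{lem:mmse}
For random $W\in\{\pm1\}^n$ and any $Y$,
\[
 \mmse(W\mid Y):=\frac1n\E\|W-\E[W\mid Y]\|^2\ \ge\ 1-\frac2n\bigl(n\ln2-\Ent(W\mid Y)\bigr).
\]
\end{lemma}
\begin{proof}
By Pinsker's inequality, a sign with mean $v$ has entropy at most $\ln2-v^2/2$. Subadditivity gives $\Ent(W\mid Y)\le n\ln2-\frac12\E\|\E[W\mid Y]\|^2$, which is the claim.
\end{proof}

The map $\ell\mapsto R\ell(\cdot/R)$ scales the domain and the gaps by $R$. It preserves $\sigma_m$, $\gamma_m$, $G$, $LD$, and $\mu D$, so we may take $D=2$. We may also take $q>0$. Indeed, replacing $q=0$ by a small positive value enlarges the class of rules and leaves every price unchanged.

\paragraph{Step 1: consequences of the prices.}
Write $P_m=P_m(\eps)$, $\rho_m=P_m/u_m$, and $T_m=P_m/a_m$. The three terms of \eqref{eq:price}, together with $\sum_mP_m=\eps$, give
\begin{equation}\label{eq:three}
 h_0\sum_m\lambda_m\rho_m^2\le1,\qquad s\rho_m^2\le1,\qquad qT_m\rho_m^2\le1 .
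\end{equation}
We have $P_m=(\lambda_m\rho_m^2T_m)^{1/3}(a_mb_m)^{1/3}$. By H\"older's inequality, the clients with $T_m<h_0/27$ have total price at most $\Hg/3\le\eps/3$. The clients with $\rho_m<\eps/(3\bar\sigma)$ also have total price at most $\eps/3$. Let $\cA$ be the set of remaining clients, so that $\sum_\cA P_m\ge\eps/3$.

Divide time into \emph{blocks} of length $h=24h_0$, and group them into \emph{eras} of length $H=h\lceil s/(qh)\rceil$. Then $1\le s\le qH\le s+qh$. Era $j$ has a table of $r=\lceil144qH\rceil\le145qH$ \emph{entries} $e=(j,i)$, $i\in[r]$. For $m\in\cA$ we have $h\le648T_m$, so \eqref{eq:three} gives
\begin{equation}\label{eq:load}
 r(2+2T_m/H)\rho_m^2\le290\rho_m^2(s+649qT_m)\le2\cdot10^5 .
\end{equation}

\paragraph{Step 2: keys and values.}
Let $d'=\lfloor d/2\rfloor\ge d/3$ and $J=\lfloor2+2\max_\cA T_m/H\rfloor$. By \eqref{eq:load}, $rJ\le C\bar\sigma^2/\eps^2$, so $rJ\le e^{d'/64}$ under \eqref{eq:rich}. Hoeffding's inequality for random sign vectors then gives $rJ$ unit vectors in $\mathbb R^{d'}$ with pairwise inner products at most $1/4$. Entry $e=(j,i)$ receives the public \emph{key} $v_e$ indexed by $(j\bmod J,\,i)$. It also receives an independent uniform \emph{value} $W_e\in\{\pm1\}^{d'}$. Padding with zeros, put
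\[
 z_e=\Bigl(v_e,\frac{W_e}{4\sqrt{d'}}\Bigr),\qquad
 \varphi_e(x)=\frac12\Bigl(\inner{z_e}x-\frac56\Bigr)_+^2 .
\]
Then $\|z_e\|^2=17/16$. On $\cX$, the gradient $\nabla\varphi_e$ has norm at most $1/4$ and is $(17/16)$-Lipschitz. For distinct keys, $\|z_e+z_{e'}\|^2\le11/4<(5/3)^2$. Consequently,
\begin{equation}\label{eq:disjoint}
 \text{among the entries of $J$ consecutive eras, at most one has }\inner{z_e}x\ge5/6\text{ at any }x\in\cX .
\end{equation}

\paragraph{Step 3: the streams.}
Each block has an independent \emph{query}, uniform over the table of its era. During a block with query $e$, put $v(t)=\Theta(t)(v_e,0)$. The profile $\Theta$ rises linearly from $0$ to $1$ on the first third of the block, equals $1$ on the second, and returns linearly to $0$ on the last.

Let $\kappa=10^{-6}$. For an entry $e$ of era $j$, put $R_{m,e}(t)=(1-\operatorname{dist}(t,\text{era }j)/T_m)_+$. A record of client $m\in\cA$ at time $t$ draws entry $e$ with probability $\kappa\rho_m^2R_{m,e}(t)$, and otherwise draws nothing. At most $2+2T_m/H$ consecutive eras contribute, so by \eqref{eq:load} these probabilities sum to at most $1/2$. Clients outside $\cA$ never draw an entry.

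A record contains the index of the current query, and the key index and value of the drawn entry, if any. This takes at most $d'+2\lceil\log_2(rJ+1)\rceil\le d$ bits. With $\mu_0=4\beps\ge\mu$, its loss is
\[
 \ell_{m,t}(x;\xi)=\frac{\mu_0}2\|x\|^2-\frac{\gamma_m}{\bar\gamma}\mu_0\inner{v(t)}x
 +\frac{\sigma_m}{2\sqrt\kappa\,\rho_m}\varphi_e(x),
\]
where the last term is absent if nothing is drawn. This loss is public and convex.

Fix the values and the queries. The records are then independent, and we check that the instance is admissible. The entries that can be drawn at a given time satisfy \eqref{eq:disjoint}. Hence
\[
 \E\|\zeta(x)\|^2\le\frac{\sigma_m^2}{64},\qquad
 \E\|\zeta(x)-\zeta(y)\|^2\le\frac{\sigma_m^2}4\cdot2\Bigl(\frac{17}{16}\Bigr)^2\|x-y\|^2\le\sigma_m^2\|x-y\|^2 .
\]
The map $t\mapsto\nabla f_m^t(x)$ is continuous and piecewise linear. The linear term of the loss contributes speed at most $3\mu_0\gamma_m/(\bar\gamma h)=\gamma_m/2$. The hinge term contributes at most $\sqrt\kappa\sigma_m\rho_m/(8T_m)\le\gamma_m/8$.

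Put $A=\frac{\sqrt\kappa}2\sum_\cA P_m\in[\sqrt\kappa\eps/6,\,\eps/2]$. The weighted objective is
\[
 F^t(x)=\frac{\mu_0}2\|x\|^2-\mu_0\inner{v(t)}x+\sum_eA_e(t)\varphi_e(x),
\]
where $0\le A_e(t)\le A$, with $A_e(t)=A$ during the era of $e$. It is $\mu_0$-strongly convex. By \eqref{eq:disjoint}, its smoothness constant is at most $\mu_0+17A/8\le6\beps\le L$. The gradient sum in \eqref{eq:model} is at most $2\mu_0+A/4\le G$.

\paragraph{Step 4: a good report reveals the queried value.}
Consider the middle third of a block with query $e$, and put
\[
 x^\star=(v_e,0)-\theta z_e,\qquad\theta=\frac{A/6}{\mu_0+17A/16}\in\Bigl[\frac A{12\mu_0},\frac16\Bigr].
\]
Then $\|x^\star\|^2=(1-\theta)^2+\theta^2/16\le1$ and $\inner{z_e}{x^\star}-5/6=\mu_0\theta/A>0$. By \eqref{eq:disjoint}, the other hinges in $F^t$ have zero gradient at $x^\star$, so $\nabla F^t(x^\star)=0$. Let $x''$ denote the second group of $d'$ coordinates of $x$. Strong convexity gives
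\begin{equation}\label{eq:decode}
 F^t(x)-\min_\cX F^t\ge\frac{\mu_0\theta^2}{32}\cdot\frac1{d'}\Bigl\|W_e+\frac{4\sqrt{d'}}\theta x''\Bigr\|^2,
 \qquad\mu_0\theta^2\ge c\eps^2/\beps .
\end{equation}

\paragraph{Step 5: the information available in a block.}
Fix a rule, its seed, and a horizon of $n$ eras. Only finitely many entries can be drawn in this time; let $W$ collect their values. Let $\Pi_j$ be the string appended to the log in era $j$, and let $\Pi=(\Pi_1,\ldots,\Pi_n)$. For a block $\blk$ of era $j$, let $Y_\blk$ consist of the state at its start and the part of $\Pi_j$ already written. For a deterministic set $O$ of entries, define
\[
 V_\blk(e,O)=\mmse(W_e\mid Y_\blk,\Pi_{<j},W_O).
\]
The query of $\blk$ and the names of the entries drawn by its records are independent of each other and of $(W,Y_\blk,\Pi_{<j})$. Given them, every report in the block is a function of $(Y_\blk,\Pi_{<j},W_{O_\blk})$, where $O_\blk$ is the set of drawn entries. By \eqref{eq:decode}, the expected gap on the middle third is at least $c(\eps^2/\beps)V_\blk$, where
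\[
 V_\blk=\frac1r\sum_{e\text{ in table }j}\E\,V_\blk(e,O_\blk).
\]

We next dominate $O_\blk$ by a set with independent memberships. Suppose a record draws entry $e$ with probability $\pi_e$, where $0<\pi=\sum_e\pi_e\le1/2$. Generate a Poisson process on the entries with intensities $2\pi_e$. If it is nonempty, choose one of its points uniformly and accept it with probability $\pi/(1-e^{-2\pi})\le1$. The accepted point has exactly the law of the record's draw.

Do this independently for all records of the block. Then $O_\blk$ lies in a set that contains the entries independently, each with probability at most
\[
 p_\blk=2\kappa\sum_m\rho_m^2N_m(\blk),
\]
where $N_m(\blk)$ counts the arrivals of client $m$ in $\blk$. We can therefore attach independent uniform marks $U_e\in[0,1]$ to the entries so that $O_\blk\subseteq\{e:U_e\le p_\blk\}$. The marks define a uniformly random order $\prec$. If $U_e>p_\blk$, then every entry of $O_\blk$ precedes $e$.

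\paragraph{Step 6: charging the log only once.}
For a fixed order $\prec$, let $W_{\prec e}$ denote the values that precede $e$, and set
\[
 I_e^\prec=I(W_e;\Pi\mid W_{\prec e}),\qquad
 I_{e,\blk}^\prec=I(W_e;Y_\blk\mid\Pi,W_{\prec e}).
\]
These are deterministic functions of the order. By the chain rule, summing over the entries of all tables,
\begin{equation}\label{eq:chain}
 \sum_eI_e^\prec\le\Ent(\Pi),\qquad\sum_eI_{e,\blk}^\prec\le\Ent(Y_\blk).
\end{equation}
Suppose every entry of a set $O$ precedes $e$. Since $W_e$ is uniform and independent of $W_{\prec e}$, Lemma~\ref{lem:mmse} gives
\[
 V_\blk(e,O)\ge\mmse(W_e\mid Y_\blk,\Pi,W_{\prec e})\ge1-\frac2{d'}\bigl(I_e^\prec+I_{e,\blk}^\prec\bigr).
\]
Under the coupling of Step 5, it follows that
\[
 V_\blk(e,O_\blk)\ge\mathbf 1\{U_e>p_\blk\}-\frac2{d'}\bigl(I_e^\prec+I_{e,\blk}^\prec\bigr).
\]
Take expectations. The order has the same law for every block, so $\E I_e^\prec$ does not depend on the block. Different eras have disjoint tables. Averaging over all blocks, which we denote by a bar, and using \eqref{eq:chain},
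\[
 \overline{V_\blk}\ge1-\overline{p_\blk}-\frac2{rd'}\Bigl(\frac{\Ent(\Pi)}n+\overline{\Ent(Y_\blk)}\Bigr).
\]

For large $n$, regularity and \eqref{eq:three} give $\overline{p_\blk}\le4\kappa h\sum_m\lambda_m\rho_m^2\le96\kappa$. A binary string of expected length $l$ has entropy at most $(l+1)\ln3$, because an end symbol turns it into a ternary prefix code. The term in parentheses is therefore at most
\[
 sd\ln2+2(qdH+1)\ln3+o(1)\le6qdH
\]
for large $n$. Since $r\ge144qH$ and $d'\ge d/3$, we obtain $\overline{V_\blk}\ge1-96\kappa-1/4\ge1/2$.

Averaged over the values, the queries, and the seed, the time-averaged gap is thus at least $c\eps^2/\beps$ for all large $n$. Gaps are bounded by $GD$. By the reverse Fatou lemma, the same bound holds for the expected limit superior. After reducing $c$, some fixed choice of values and queries attains it.\hfill$\square$

\section{Proof of Theorem~\ref{thm:ls}}\label{app:ls}

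\paragraph{Part (a).}
Let $d'=\lfloor d/2\rfloor$. A uniform $d'\times d'$ sign matrix has operator norm at most $C_0\sqrt{d'}$ with probability at least $1/2$, for an absolute constant $C_0$ \citep[Theorem~4.4.5]{vershynin}. Draw $W$ conditionally on this event, so that $\Ent(W)\ge(d'^2-1)\ln2$. Put $\theta^2=c_0\delta_2$ for a small constant $c_0$. Padding with zeros, let
\[
 B=\frac\theta{\sqrt{d'}}\begin{pmatrix}0&W^\top\\W&0\end{pmatrix},\qquad
 \Sigma_1=I,\qquad\Sigma_2=(\tfrac12I+B)^{-1}-I,\qquad\theta_2^t=0 .
\]
For small $c_0$ we have $\|B\|\le1/6$. An eigenvalue $\beta$ of $B$ gives the eigenvalue $\omega=(1-2\beta)/(1+2\beta)\in[\frac12,2]$ of $\Sigma_2$, with $|\omega-1|\le6|\beta|$. On this interval $\omega-1-\ln\omega\le(\omega-1)^2$. Hence
\begin{equation}\label{eq:kl}
 \mathrm{KL}\bigl(\mathcal N(0,\Sigma_2)\,\|\,\mathcal N(0,I)\bigr)\le18\|B\|_F^2=36\theta^2d' .
\end{equation}

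Use blocks of length $3/\gamma$. In each block draw $i\in[d']$ uniformly and set $\theta_1^t=\Theta(t)\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector and $\Theta$ is the profile of Appendix~\ref{app:lower}. On the middle third, the minimizer is $(I+\Sigma_2)^{-1}\mathbf e_i=(\frac12I+B)\mathbf e_i$. Its second group of coordinates is $\theta W\mathbf e_i/\sqrt{d'}$.

Fix the seed. Let $Y$ consist of the state at the start of the block and the $N_2$ records of client two in the block. The index $i$ and the block's records at client one are jointly independent of $(W,Y)$. Since $F^t$ is $\frac12$-strongly convex, the expected gap on the middle third is at least $\frac14\theta^2\mmse(W\mid Y)$.

The labels of client two are pure noise, so \eqref{eq:kl} gives $I(W;Y)\le S\ln2+36\theta^2d'N_2$. Over many blocks, $N_2$ averages at most $6\lambda_2/\gamma$. By Lemma~\ref{lem:mmse}, the average of $\mmse(W\mid Y)$ is at least
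\[
 1-\frac{2(S+1)\ln2}{d'^2}-\frac{432\,\theta^2\lambda_2}{\gamma d'}\ge\frac12
\]
when $S\le cd^2$ and $c,c_0$ are small. The reverse Fatou lemma completes the argument as before.

\paragraph{Part (b).}
The model satisfies \eqref{eq:model} with $D=8$, $\mu=\frac12$, $L=2$, $G=10$, and $\sigma_m^2=Cd$. Valid drift bounds are $\gamma_1=2\gamma$ and $\gamma_2=2\gamma\min\{1,\lambda_2/\lambda_1\}$. The noise is affine in $x$. With $v=(x-y)/\|x-y\|$,
\[
 \zeta(x)-\zeta(y)=\frac{\|x-y\|}D\bigl[\zeta(Dv/2)-\zeta(-Dv/2)\bigr],
\]
which implies \eqref{eq:smoothnoise}. Moreover, $\Hg^2\le C\delta_1^{2/3}$ and $\cM_\mu(0,0)^2\le C(\delta_1+\delta_2)$.

Take $\eps^2=C_1(\delta_1^{2/3}+\delta_2)$ with $C_1$ large. If $\eps\ge\frac12$, a constant report suffices. Otherwise $\lambda_mh_0\ge d/(4\delta_m)\ge C_1/(4\eps^2)\ge2K$, so \eqref{eq:floor} holds, and $\Lambda\le C\Lambda_0$. Apply Theorem~\ref{thm:upper} with $s=q=0$. Both clients are live, so no record is stored and the proof applies to real records.

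\paragraph{Part (c).}
Take $\eps^2=C_1\delta_1^{2/3}$, where again we may assume $\eps<\frac12$. Client two averages $zz^\top$ and $yz$ over its first $n=\lceil d^2/\eps^2\rceil$ records, after clipping each entry to $[-n,n]$ and rounding it to a multiple of $1/n$. This uses $O(d^2\log n)=O(d^2\Lambda_0)$ bits.

The entries have bounded second moments. Each entry of the resulting estimates $\widehat\Sigma$ and $\widehat b$ therefore has mean squared error at most $C/n$. Hence
\[
 \E\sup_{x\in\cX}\|\widehat\Sigma x-\widehat b-\nabla f_2(x)\|^2\le Cd^2/n\le C\eps^2 .
\]
From then on, run Algorithm~\ref{alg:main} with $g_{2,k}=\widehat\Sigma x_k-\widehat b$, treating client one as in part (b). Its bias and variance bounds hold conditionally on these estimates, so \eqref{eq:graderr} remains valid. Step 4 of Appendix~\ref{app:upper} uses no other property of the gradient error and gives risk at most $C\eps^2$. The finite initial period does not affect the long-run risk.\hfill$\square$

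\end{document}
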